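# A Short Proof of the Near-Optimality Bound for Optimistic Switch-Limited Planning

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study optimistic switch-limited planning (OSP) for deterministic systems with $M$ discrete actions, rewards in $[0,1]$ and discount factor $\gamma\in(0,1)$. OSP searches among action sequences with at most $S$ switches. Máthé, Buşoniu, Munos and De Schutter showed that if at most $c\,d^\sigma$ such sequences of length up to $d$ are near-optimal, for every $d\ge1$, then $n$ node expansions bring OSP within $\gamma^{(n/c)^{1/\sigma}}/(1-\gamma)$ of the constrained optimum. We give a shorter proof of this theorem, with the same constants, by counting the leaves selected *after* each expansion. The proof needs no optimal sequence, no auxiliary critical depth and no special case for the root. A direct encoding, in place of the original recurrence, shows that $c=M^{S+1}$ and $\sigma=S+1$ are always valid. An example attains the bound with equality at every budget.

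*Keywords:* optimal control, optimistic planning, switch constraints, near-optimality analysis.

## 1. Introduction

Many control problems ask for a sequence of discrete actions that maximizes a discounted sum of rewards. *Optimistic planning* [1, 2] approaches them by growing a tree of action sequences, always extending the one with the largest upper bound on its value. Máthé et al. [3, 4] restricted the search to sequences that change action at most $S$ times, and called the resulting method *optimistic switch-limited planning* (OSP). Their main result [4, Theorem 1] concerns deterministic dynamics, finitely many actions and rewards in $[0,1]$. It converts a polynomial bound on the number of near-optimal sequences into a bound on the error after $n$ expansions.

In this paper, we simplify the proof of that result. The analysis in [4] starts from a constrained-optimal sequence and bounds the error in terms of the deepest expanded node. It then defines a second, critical depth and argues that the algorithm reaches it. The fact that a polynomial bound always exists is obtained separately, by solving a recurrence and estimating a double binomial sum.

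We look instead at the leaf that OSP selects after each of its $n$ expansions, including the last one. These $n$ leaves are distinct, none is the root, and all belong to the final tree. A single chain of inequalities shows both that each of them is near-optimal and that each bounds the error, so it only remains to count them. The polynomial bound follows from describing a sequence by its constant blocks.

The underlying mechanism is classical, and our contribution is to streamline its use. The inequality between the bound of a selected leaf and the optimal value is the basic property of $A^*$ search [5, 6]. Combining it with a count of near-optimal nodes is due, in discounted planning, to Hren and Munos [1]; see also [2], and [7] for dwell-time constraints. Selected leaves also serve directly as solutions in the OPmin algorithm of Granzotto et al. [8], and as sources of error certificates in the work of Bachoc et al. [9]. Describing a switching sequence by its blocks is a standard device, familiar for instance from online learning [10]. We use none of these results as a black box. The original proof is already short, so the saving is modest in length, but we know of no simpler complete argument.

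Sec. 2 defines the problem and the algorithm. Sec. 3 proves the theorem and examines its two extreme cases, and Sec. 4 concludes.

## 2. Background: Discounted Control and Switch-Limited Tree Search

Fix an initial state $x_0$, a set $U$ of $M$ actions, dynamics $x_{k+1}=f(x_k,u_k)$, rewards $\rho(x,u)\in[0,1]$ and a discount factor $\gamma\in(0,1)$. An infinite action sequence $w=(u_0,u_1,\dots)$ has value

$$v(w)=\sum_{k=0}^{\infty}\gamma^k\rho(x_k,u_k).$$

For a finite sequence $h$ of length $|h|$, let

$$\nu(h)=\sum_{k=0}^{|h|-1}\gamma^k\rho(x_k,u_k),\qquad b(h)=\nu(h)+\frac{\gamma^{|h|}}{1-\gamma}.\tag{1}$$

Since no reward exceeds 1,

$$v(w)\le b(h)\quad\text{whenever } h \text{ is a prefix of } w.\tag{2}$$

A *switch* is an index $k\ge1$ with $u_k\ne u_{k-1}$. Given an integer $S\ge0$, call a finite or infinite sequence *admissible* if it has at most $S$ switches. Prefixes of admissible sequences are admissible. The constrained optimal value $v_S^*$ is the supremum of $v(w)$ over admissible infinite sequences $w$.

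OSP builds finite trees $T_0\subset T_1\subset\cdots$ whose nodes are action sequences. The tree $T_0$ contains only the root, which is the empty sequence. In $T_t$, the algorithm *selects* an admissible leaf $g_t$ with the largest $b$-value, breaking ties arbitrarily. It then *expands* $g_t$ by adding its $M$ one-action extensions, which gives $T_{t+1}$. An admissible leaf always exists, since any constant sequence passes through one.

With a budget of $n\ge1$ expansions, OSP returns a node $h^*$ of $T_n$ with the largest $\nu$-value. As in [4], the algorithm is called *$\varepsilon$-optimal* if $v_S^*-\nu(h^*)\le\varepsilon$.

## 3. Near-Optimality of Optimistic Switch-Limited Planning

The difficulty of a problem is measured by the sets of near-optimal sequences

$$H_d=\left\{h \;\middle|\; h \text{ admissible},\ \ 1\le|h|\le d,\ \ v_S^*-\nu(h)\le\frac{\gamma^{|h|}}{1-\gamma}\right\}.$$

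**Definition 1.** A pair of positive numbers $(c,\sigma)$ is a *growth bound* if $|H_d|\le c\,d^\sigma$ for every integer $d\ge1$.

The near-optimality degree of [4] is the smallest such $\sigma$ in $[1,S+1]$. We allow any growth bound, so the following statement contains [4, Theorem 1]. Leaving the root out of $H_d$ only weakens the hypothesis.

**Theorem 1.** Let $(c,\sigma)$ be a growth bound. For every budget $n\ge1$ and every tie-breaking rule, OSP is $\dfrac{\gamma^{(n/c)^{1/\sigma}}}{1-\gamma}$-optimal.

*Proof.* Consider $g_1,\dots,g_n$, where $g_n$ is the leaf that OSP would select next. All are admissible nodes of $T_n$. They differ from each other and from the root $g_0$, because an expanded node is no longer a leaf.

Fix $t\in\{1,\dots,n\}$. For any admissible infinite sequence $w$, its longest prefix $h$ in $T_t$ is an admissible leaf, so $v(w)\le b(h)\le b(g_t)$ by (2) and the selection rule. Taking the supremum over $w$ gives $v_S^*\le b(g_t)$. By the choice of $h^*$ and by (1),

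$$v_S^*-\nu(h^*)\;\le\; v_S^*-\nu(g_t)\;\le\;\frac{\gamma^{|g_t|}}{1-\gamma}.\tag{3}$$

Let $d$ be the largest length among $g_1,\dots,g_n$. The second inequality in (3) puts all $n$ of them in $H_d$. Hence $n\le c\,d^\sigma$, that is, $d\ge(n/c)^{1/\sigma}$. Applying (3) to a $g_t$ of length $d$ gives the claim. ■

The shift from the expanded nodes $g_0,\dots,g_{n-1}$ to the selected leaves $g_1,\dots,g_n$ is what removes the boundary cases. The root uses one unit of the budget, but no bound of the form $c\,d^\sigma$ can account for it at $d=0$. A count of expanded nodes must therefore either include the root in $H_d$ and treat $n=1$ separately, or lose one node. The leaf $g_n$ replaces the root at no cost, since it is already in the tree.

The same proof gives the a posteriori bound of [4, Lemma 1], because $d$ is at least the depth $d_{\max}$ of the deepest expanded node. It also applies word for word if expansions create only admissible children, or if $h^*$ is chosen only among admissible nodes. With the latter choice, repeating the last action of $h^*$ forever gives an admissible infinite sequence of value at least $\nu(h^*)$. (If $h^*$ is the root, any constant sequence will do.)

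The next two subsections show that a growth bound always exists and that Theorem 1 can hold with equality.

### 3.1. Largest Search Trees ($\sigma=S+1$)

**Proposition 1.** For any rewards in $[0,1]$, we have $|H_d|\le(Md)^{S+1}$. Consequently, OSP is $\dfrac{\gamma^{\,n^{1/(S+1)}/M}}{1-\gamma}$-optimal for every $n\ge1$. If $M\ge2$ and all rewards are equal, no growth bound has $\sigma<S+1$.

*Proof.* A sequence in $H_d$ consists of at most $S+1$ maximal constant blocks. List the action and the end position of each block, repeating the last pair until there are $S+1$ pairs. This list determines the sequence, and each pair lies in $U\times\{1,\dots,d\}$. So $|H_d|\le(Md)^{S+1}$, and Theorem 1 applies with $c=M^{S+1}$ and $\sigma=S+1$.

If all rewards equal $r$, then $v_S^*-\nu(h)=r\gamma^{|h|}/(1-\gamma)$, so $H_d$ contains every admissible sequence of length between 1 and $d$. Choosing $S+1$ distinct end positions and alternating two fixed actions gives $|H_d|\ge\binom{d}{S+1}$, which grows like $d^{S+1}$. ■

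This recovers [4, Proposition 1], with its unspecified constant $c'$ equal to 1.

### 3.2. Single Admissible Optimal Path ($\sigma=1$)

Let $w$ be an admissible infinite sequence. Suppose that, in the tree of action sequences, the transitions along $w$ have reward 1 and all others have reward 0. Such a problem is obtained by letting the state record the past actions.

**Proposition 2.** In this problem, $(c,\sigma)=(1,1)$ is a growth bound, and $v_S^*-\nu(h^*)=\dfrac{\gamma^n}{1-\gamma}$ for every $n\ge1$. Thus Theorem 1 holds with equality.

*Proof.* Here $v_S^*=1/(1-\gamma)$. By (1), $b(h)\ge v_S^*$ holds exactly when every reward along $h$ is 1, that is, when $h$ is a prefix of $w$. Hence $|H_d|=d$, and by induction $g_t$ is the prefix of $w$ of length $t$. The tree $T_n$ then has depth $n$ and contains $g_n$, so $\nu(h^*)=(1-\gamma^n)/(1-\gamma)$. ■

In this example $d_{\max}=n-1$, so the bound $\gamma^{d_{\max}}/(1-\gamma)$ is too large by a factor $1/\gamma$. Counting the last selected leaf gives the exact error.

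## 4. Conclusions

The near-optimality theorem for OSP follows from the single chain (3), applied to $n$ distinct leaves of the final tree. A block encoding supplies the polynomial growth bound with an explicit constant. The proof of Theorem 1 uses only two properties of the switch constraint: admissibility passes to prefixes, and an admissible infinite sequence exists. It therefore applies to any other constraint with these properties for which a growth bound is available. Our results concern the sequence computed at one state with $S$ fixed, and do not address closed-loop performance or the adaptive algorithm OASP of [4].

## References

[1] J.-F. Hren, R. Munos, Optimistic planning of deterministic systems, in: Proceedings 8th European Workshop on Reinforcement Learning, 2008, pp. 151–164.

[2] R. Munos, From bandits to Monte-Carlo tree search: The optimistic principle applied to optimization and planning, Foundations and Trends in Machine Learning 7 (1) (2014) 1–129.

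[3] K. Máthé, L. Buşoniu, R. Munos, B. De Schutter, Optimistic planning with a limited number of action switches for near-optimal nonlinear control, in: Proceedings 53rd IEEE Conference on Decision and Control, 2014, pp. 3518–3523.

[4] K. Máthé, L. Buşoniu, R. Munos, B. De Schutter, Optimistic planning with an adaptive number of action switches for near-optimal nonlinear control, Technical report 17-017, https://pub.bartdeschutter.org/abs/17_017.html.

[5] P. E. Hart, N. J. Nilsson, B. Raphael, A formal basis for the heuristic determination of minimum cost paths, IEEE Transactions on Systems Science and Cybernetics 4 (2) (1968) 100–107.

[6] R. Dechter, J. Pearl, Generalized best-first search strategies and the optimality of A*, Journal of the ACM 32 (3) (1985) 505–536.

[7] I. Lal, C. Morărescu, J. Daafouz, L. Buşoniu, Near-optimal control of nonlinear systems with hybrid inputs and dwell-time constraints, arXiv:2305.08760 (2023).

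[8] M. Granzotto, R. Postoyan, L. Buşoniu, D. Nešić, J. Daafouz, Optimistic planning for the near-optimal control of nonlinear switched discrete-time systems with stability guarantees, in: Proceedings 58th IEEE Conference on Decision and Control, 2019, pp. 3405–3410.

[9] F. Bachoc, T. Cesari, S. Gerchinovitz, Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates, arXiv:2102.01977 (2021).

[10] M. Herbster, M. K. Warmuth, Tracking the best expert, Machine Learning 32 (2) (1998) 151–178.
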